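\documentclass[12pt]{article}
\usepackage{amsfonts,amssymb,amsthm,amsmath}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}

\begin{center}
{\Large\bf Feature selection in linear regression models\\ with an unrestricted number of features}

\vspace{0.2in}
Running title: Selection with an unrestricted number of features
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{0.2in}
\centerline{\sc Summary}

Luo and Chen (2011) proved that the extended BIC identifies $k$ relevant features among $p$ under two main assumptions. The first is $k\ln p=o(n)$. The second is that the margin, the squared distance from the mean response to the nearest wrong model of size $O(k)$, has larger order than $k\ln p$. We study what a margin alone can deliver, for fixed designs, normal errors and arbitrary $p\ge n$. If the margin is taken over wrong models of size at most $K$, where $8k\le K\le n$, we show that a margin of order
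\[
\min\Big\{\ln p,\ \frac{nk}{K}\ln\frac Kk\Big\}+\frac{k^2}{K^2}\min\{n,\ K\ln p\}
\]
times the error variance suffices. This quantity stays bounded as $p\to\infty$. It is attained by an exhaustive procedure that is not told $k$, $K$ or the variance. When $\ln p\ge n^a$ and $K\le n^{1-a}$ for a fixed $a>0$, no procedure can improve this order in the worst case over designs, except possibly by a factor $\ln(K/k)$ when $\ln p>nk/K$. In the same setting the usual information criteria need order $\min\{n,k\ln p\}$. The main tool is an estimator of a single coefficient whose error bound does not involve $p$.

\section{Introduction}

The theory of feature selection in small-$n$-large-$p$ problems usually limits the number of features. Chen and Chen \cite{CC} proved the selection consistency of the extended BIC (EBIC) for polynomial $p$ and a fixed number $k$ of relevant features. Their identifiability condition asks that the mean response be at squared distance much larger than $\ln n$ from every small model that omits a relevant feature. Luo and Chen \cite{LC} allowed $k$ to diverge and $p$ to grow exponentially. In return they raised the required distance to $k\ln p$ and assumed $k\ln p=o(n)$.

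Later conditions are finer, but in the worst case they still grow with $\ln p$. Shen, Pan and Zhu \cite{SPZ} and Guo, Zhu and Fan \cite{GZF} showed that best subset selection succeeds if each omitted feature contributes a squared distance of order $\ln p$. Roy, Tewari and Zhu \cite{RTZ} lowered this amount for designs of small geometric complexity. Related recent results are in \cite{GA,ZLY}. Inference on one coefficient shows the same pattern: the bias of the debiased Lasso has order $k\ln p/n$ \cite{ZZ,CG}. Once $k\ln(p/k)$ is much larger than $n$, Verzelen \cite{V} showed that several minimax risks grow exponentially.

These results leave a basic question open. Is a limit on $p$ a separate requirement, or is it enough that the true model be identifiable? We show that, with normal errors, identifiability is enough. Suppose, for instance, that $k\le n/16$ and that every wrong model with at most $n/2$ features is at squared distance much larger than $\sigma^2k\ln n$ from the mean. Then the true model can be selected consistently for every design and however large $p$ is, with $k$ and $\sigma$ unknown.

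More generally, we determine how the necessary distance depends on $n$, $p$, $k$ and the size $K$ of the wrong models considered. For $\ln p\ge n^a$ and $8k\le K\le n^{1-a}$, its worst case order is $(1+k^2/K)\ln p$ as long as $K\ln p\le n$. Beyond that point this law fails. The order becomes $\ln p+nk^2/K^2$, and it finally saturates at $nk/K$. The first two orders are exact, and the last is exact up to a factor $\ln(K/k)$.

When $k\ln p$ exceeds $n$, a wrong model of size $k$ may fit the noise almost perfectly. The usual preliminary estimators of the mean and the variance are then unavailable, and we use two other devices. The first is an estimator of one coefficient, obtained by averaging Lipschitz extensions over a range of model sizes. Its bias telescopes, so that no union bound over models is needed. The second is a bound, free of $p$, on the number of identifiable models near a given point. The lower bounds use designs built from error correcting codes.

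The main results are stated in \S 2. The estimator and the two-stage selection procedure are described in \S 3. All proofs are in the Appendix.

\section{Selection consistency with an unrestricted number of features}

We consider the model
\begin{equation}\label{lm}
y=X\beta+\epsilon,\qquad \epsilon\sim N(0,\sigma^2I_n),
\end{equation}
where $X$ is any fixed $n\times p$ matrix with columns $x_1,\dots,x_p$, and $p\ge n$. A model is a set $s\subset\{1,\dots,p\}$. Its size is $\nu(s)$, and $H(s)$ is the orthogonal projection onto the span of its columns. For a vector $v$ we write $\nu(v)$ for the size of its support, and call $v$ $m$-sparse if $\nu(v)\le m$. The Euclidean norm is $\|\cdot\|$.

Let $s_0$ be the support of $\beta$, let $k=\nu(s_0)\ge1$ and let $\mu=X\beta$. The \emph{margin of range} $K$ is
\[
\Delta_K=\min\{\|\mu-H(s)\mu\|^2:\ s_0\not\subset s,\ \nu(s)\le K\}.
\]
The consistency condition of \cite{LC} is $\Delta_K/(k\ln p)\to\infty$, with $K$ a fixed multiple of $k$. The conditions of \cite{SPZ,GZF} concern only models of size at most $k$, and let the distance depend on the number of omitted features. They neither imply nor follow from the condition used below.

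We first note that the usual criteria gain nothing from a larger range.

\begin{proposition}\label{prop}
Let $\ell=\min\{\lfloor\log_2(p/k-1)\rfloor,\lfloor n/k\rfloor-1\}\to\infty$. There are $X$ and $\beta$ with $\Delta_K\ge\sigma^2k\ell/16$ for every $K$ such that, with probability tending to one, a model of size $k$ disjoint from $s_0$ has a smaller residual sum of squares than $s_0$.
\end{proposition}

Thus a margin of order $\min\{n,k\ln(p/k)\}$ is needed by every criterion that ranks the models of a given size by their residual sums of squares. This includes the EBIC with any $\gamma$, and best subset selection with $k$ known.

Call a pair of integers $(m,K)$ \emph{admissible} if $8\le 8m\le K\le n$. For such a pair put
\[
\lambda(m,K)=\min\Big\{\ln p,\ \frac{nm}{K}\ln\frac Km\Big\},\qquad
h(m,K)=\lambda(m,K)+\frac{m^2}{K^2}\min\{n,\ K\ln p\}.
\]
Our main result is the following.

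\begin{theorem}\label{upper}
There are an absolute constant $C$ and a procedure $\hat s$, depending only on $X$ and $y$, with the following property. Under model (\ref{lm}), if
\begin{equation}\label{cond}
\Delta_K\ge C\sigma^2h(k,K)\quad\mbox{for some $K$ with }8k\le K\le n,
\end{equation}
then $P(\hat s=s_0)\ge1-1/n$.
\end{theorem}

For the converse, say that \emph{margin $t$ fails at level $\delta$} if there are an $n\times p$ design and a finite set of vectors $\beta$ with two properties. Each vector has $\nu(\beta)=k$ and $\Delta_K\ge\sigma^2t$. Every procedure, even one that knows $\sigma$ and this set, has $P(\hat s=s_0)\le\delta$ for some vector in the set.

\begin{theorem}\label{lower}
(i) There are absolute constants $c>0$ and $n_0$ such that, if $n\ge n_0$, $k\le K\le n/8$ and $p\ge n^2$, then margin $c\min\{\ln p,\ nk/K+\ln n\}$ fails at level $n^{-c}$.

(ii) For each $a\in(0,1)$ there are $c>0$ and $n_0$ such that, if $n\ge n_0$, $k\le K\le n^{1-a}$ and $\ln p\ge n^a$, then margin $c(k/K)^2\min\{n,K\ln p\}$ fails at level $n^{-c}$.
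\end{theorem}

Define the \emph{critical margin} $t^*=t^*(n,p,k,K)$ as the infimum of those $t$ for which every design admits a procedure that succeeds with probability at least $3/4$ whenever $\nu(\beta)=k$ and $\Delta_K\ge\sigma^2t$. Comparing the two theorems gives the following corollaries.

\begin{corollary}
Let $p\ge n$ grow arbitrarily fast and let $8k\le K\le n$. Then $\hat s$ is selection consistent if
\[
\frac{\Delta_K}{\sigma^2(nk/K)\ln(K/k)}\to\infty .
\]
If $K/n$ is bounded away from zero, it suffices that $\Delta_K/(\sigma^2k\ln n)\to\infty$. If in addition $k$ is fixed, $K\le n/8$ and $p\ge n^2$, then $t^*\asymp\ln n$.
\end{corollary}

\begin{corollary}
Fix $a\in(0,1)$. Let $\ln p\ge n^a$ and $8k\le K\le n^{1-a}$. For large $n$, with constants depending only on $a$,
\[
t^*\asymp
\begin{cases}
(1+k^2/K)\ln p, & \ln p\le n/K,\\[2pt]
\ln p+nk^2/K^2, & n/K\le\ln p\le nk/K,
\end{cases}
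\]
and $nk/K\lesssim t^*\lesssim(nk/K)\ln(K/k)$ whenever $\ln p\ge nk/K$.
\end{corollary}

\begin{corollary}
Under the assumptions of Corollary 2, if $K/k$ is bounded, then $t^*\asymp\min\{n,k\ln p\}$.
\end{corollary}

By Corollary 1, the margin $\ln n$ of \cite{CC} remains valid for fixed $k$ and every $p$, provided that its range is proportional to $n$. Corollary 2 reveals a plateau when $K$ is much smaller than $k^2$. As $\ln p$ increases from $n/K$ to $nk^2/K^2$, the additional features cost nothing in order, after which the cost grows again. Corollary 3 shows that, for ultra-high dimensional feature spaces, the margin required in \cite{LC} has the right order for the range used there.

There is no conflict with \cite{V}, where the signal is measured by the size of the coefficients. If an unstructured design has $K\ln p$ much larger than $n$, then (\ref{cond}) can require very large coefficients. Theorem \ref{upper} says that this loss of identifiability is the only harm that further features can do.

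Theorem \ref{lower} rests on two lemmas. The first converts a subspace whose sparse vectors have no dominant entry into a difficult design. We write $1_s$ for the indicator vector of $s$.

\begin{lemma}\label{design}
Let $n\ge200$, $k\le K\le n/8$ and $p'\le p$. Let $V$ be a subspace of $\R^{p'}$ and let $\cF$ be a family of at least two $k$-sets with $1_s\in V$ for all $s\in\cF$. Suppose that the $2K$-sparse vectors of $V$ satisfy $\|v\|^2\ge\kappa\|v\|_\infty^2$ and lie in a union of at most $e^{n/200}$ subspaces of dimension at most $n/200$. Then margin $\kappa\ln|\cF|/(16k)$ fails at level $|\cF|^{-1/4}$.
\end{lemma}

\begin{lemma}\label{code}
For each $a\in(0,1)$ there are $c>0$ and $n_0$ with the following property. If $n\ge n_0$, $k\le K\le n$ and $\ln p'\ge n^a$, there are a subspace $V\subset\R^{p'}$ and a family $\cF$ of $k$-sets with $1_s\in V$ for all $s\in\cF$, such that
\[
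\ln|\cF|\ge ck\ln p'\qquad\mbox{and}\qquad\|v\|_1\ge ck\|v\|_\infty\ \mbox{ for all $2K$-sparse }v\in V.
\]
\end{lemma}

\section{A two-stage feature selection procedure}

We begin with the estimation of one coefficient. Fix $8\le K\le n$ and put $L=\lfloor K/4\rfloor$. Define
\[
w_j=\min_{s\not\ni j,\ \nu(s)\le3L}\|x_j-H(s)x_j\|,\qquad
\|z\|_{(K)}=\max_{\nu(s)\le K}\|H(s)z\| .
\]
The seminorm $\|z\|_{(K)}$ is at most $\|z\|$. By the definition of $w_j$,
\begin{equation}\label{w1}
w_j|v_j|\le\|Xv\|=\|Xv\|_{(K)}\quad\mbox{for all $3L$-sparse }v.
\end{equation}
If $8k\le K$, then
\begin{equation}\label{w2}
w_j^2\beta_j^2\ge\Delta_K\quad\mbox{for all }j\in s_0 .
\end{equation}
Indeed, if $s$ attains the minimum defining $w_j$, then $(s\cup s_0)\setminus\{j\}$ has size at most $K$ and its span is within $w_j|\beta_j|$ of $\mu$.

For $0\le m\le3L$ define
\begin{align*}
f_{j,m}(y)&=\sup_{\nu(v)\le m}\big\{w_jv_j-\|y-Xv\|_{(K)}\big\},\\
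T_j(y)&=\frac1{2L}\sum_{m=L+1}^{2L}\big\{f_{j,m}(y)-f_{j,m}(-y)\big\}.
\end{align*}
The first line is McShane's formula \cite{M} for Lipschitz extension, applied to the map $Xv\mapsto w_jv_j$. Adding $X\beta$ to its argument adds $w_j\beta_j$ to its value, apart from a change of at most $k$ in the index $m$. Averaging over $m$ makes this change almost harmless.

\begin{theorem}\label{coef}
The function $T_j$ is odd and $1$-Lipschitz. If $8k\le K$, then for every design and every vector $\epsilon\in\R^n$,
\begin{equation}\label{key}
\big|T_j(X\beta+\epsilon)-w_j\beta_j-T_j(\epsilon)\big|\le\frac{12k}{K}\,\|\epsilon\|_{(K)} .
\end{equation}
If moreover $w_j>0$ and (\ref{lm}) holds, then $\hat\beta_j=T_j(y)/w_j$ satisfies
\[
\big\{E(\hat\beta_j-\beta_j)^2\big\}^{1/2}\le\frac{\sigma}{w_j}\Big(1+\frac{12k\sqrt n}{K}\Big).
\]
\end{theorem}

Theorem \ref{coef} needs no lower bound on the nonzero coefficients, so the effects may taper off. Suppose that $w_j\asymp\sqrt n$. For $K\asymp n/\ln p$ the bound is the familiar rate $\sigma(n^{-1/2}+k\ln p/n)$ of \cite{ZZ,CG}. For $K\asymp n$ it gives the rate $\sigma n^{-1/2}$ whenever $k=O(\sqrt n)$, with any number of features.

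We now write $w_{j,K}$ and $T_{j,K}$ to show the range. Thresholding all $p$ statistics would cost $\ln p$, so we first discard the models that could not be identifiable. For an admissible pair $(m,K)$ and $\tau>0$, let
\[
\cB_{m,K}(\tau)=\big\{b:\ \nu(b)=m,\ \ w_{j,K}^2b_j^2\ge\tau^2h(m,K)\ \mbox{whenever }b_j\ne0\big\}.
\]
These sets shrink as $\tau$ grows. The next lemma shows that they are locally small. Its proof adapts the volume argument used for Gelfand widths \cite{FPRU} to sums of sparse vectors.

\begin{lemma}\label{count}
Let $(m,K)$ be admissible, $M=\lfloor K/(4m)\rfloor$ and $R\ge1$. The vectors $b\in\cB_{m,K}(\tau)$ with $\|Xb-\mu\|\le R\tau\sqrt n$ have at most $(17M^3R)^{n/M}$ distinct supports.
\end{lemma}

Say that $b$ is an \emph{$(m,K)$-fit at scale $\tau$} if $b\in\cB_{m,K}(\tau)$ and $\|y-Xb\|\le2\tau\sqrt n$. There are too few identifiable models to fit the noise closely, and this yields an estimate of $\sigma$. Put
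\[
\hat\sigma=2^{31}\inf\{\tau>0:\ \mbox{some admissible pair has a fit at scale }\tau\}.
\]

\begin{lemma}\label{var}
Suppose that $\Delta_K\ge\sigma^2h(k,K)$ for an admissible $(k,K)$. With probability at least $1-e^{-n/2}-e^{-n}$ we have $\|\epsilon\|\le2\sigma\sqrt n$ and $\sigma\le\hat\sigma\le2^{31}\sigma$.
\end{lemma}

The procedure of Theorem \ref{upper} uses an absolute constant $C_1$, which is fixed in the proof.

\begin{description}
\item[Screening stage:] Compute $\hat\sigma$. For each admissible $(m,K)$, list the supports of the $(m,K)$-fits at scale $\hat\sigma$.
\item[Selection stage:] Retain a model on the list of $(m,K)$ if each of its features satisfies $|T_{j,K}(y)|>C_1\hat\sigma\sqrt{h(m,K)}$. Let $\hat s$ be a retained model of largest size. If there is none, or if $\hat\sigma\in\{0,\infty\}$, let $\hat s$ be empty.
\end{description}

The thresholds are valid for every $m\ge k$. A retained model of size at least $k$ therefore contains only relevant features, which is why $k$ need not be known. The procedure searches over all models and its constants are crude. It is meant to locate the statistical limit, and we make no claim about its computational cost or its behaviour in small samples. We do not know whether the factor $\ln(K/k)$ in the last case of Corollary 2 can be removed.

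\appendix
\section{Appendix}

We use three standard facts.
\begin{itemize}
\item If $F$ is $1$-Lipschitz and $EF(\epsilon)=0$, then $EF(\epsilon)^2\le\sigma^2$ and $P(|F(\epsilon)|>\sigma x)\le2e^{-x^2/2}$ \cite{BLM}.
\item $P(\chi^2_r\ge2r+3x)\le e^{-x}$ for $x>0$ \cite{LM}.
\item If $d\le r$, the singular values of an $r\times d$ standard normal matrix are within $\sqrt d+x$ of $\sqrt r$ with probability at least $1-2e^{-x^2/2}$ \cite{DS}.
\end{itemize}

\subsection{Proof of Lemma \ref{design}}

\begin{proof}
Apply the third fact to each covering subspace, with $r=\lfloor n/2\rfloor$ and $x=2\sqrt{n/200}$. A union bound and a rescaling give an $r\times p'$ matrix $\Phi$ with $\|u\|\le\|\Phi u\|\le2\|u\|$ for all $2K$-sparse $u\in V$.

Let $A$ be a standard normal $2K\times p'$ matrix multiplied on the right by the projection onto $V^\perp$. Almost surely $\ker A\cap\R^S=V\cap\R^S$ for every set $S$ of at most $2K$ coordinates. There are finitely many such sets. After multiplying $A$ by a large constant we therefore have
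\[
\|Av\|\ge(\|\Phi\|_{\rm op}+\sqrt\kappa)\|v-u\|
\]
for all such $S$ and all $v\in\R^S$, where $u$ is the projection of $v$ onto $V\cap\R^S$.

Stack $A$, $\Phi$ and at least one zero row to obtain the first $p'$ columns of an $n\times p$ matrix $X$. Let the remaining columns equal the last coordinate vector; they do not affect $\Delta_K$ below. For $v$ and $u$ as above,
\[
\sqrt\kappa\,\|v\|_\infty\le\|u\|+\sqrt\kappa\,\|v-u\|\le\|\Phi v\|+\|Av\|\le\sqrt2\,\|Xv\| .
\]
Take $\beta=b1_s$ with $s\in\cF$ and $b^2=\sigma^2\ln|\cF|/(8k)$. Subtracting a $K$-sparse vector that omits an element of $s$ leaves a $2K$-sparse vector with an entry equal to $b$. Hence $\Delta_K\ge\kappa b^2/2=\sigma^2\kappa\ln|\cF|/(16k)$.

Since $A1_s=0$, we also have $\|X\beta\|^2\le4kb^2=(\sigma^2/2)\ln|\cF|$. Let $P_s$ be the law of $y$ under this $\beta$, and $P_0$ its law under $\beta=0$. The second moment of $dP_s/dP_0$ under $P_0$ is $\exp(\|X\beta\|^2/\sigma^2)\le|\cF|^{1/2}$. Two applications of the Cauchy--Schwarz inequality give, for any procedure,
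\[
\frac1{|\cF|}\sum_{s\in\cF}P_s(\hat s=s)\le|\cF|^{-3/4}\sum_{s\in\cF}P_0(\hat s=s)^{1/2}\le|\cF|^{-1/4}.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma \ref{code}}

We build a nonlinear Tanner code \cite{T} on a high dimensional expander, with one feature for each local codeword. Linear codes on related complexes are studied in \cite{DLZ}. Step 2 uses random contraction in the manner of \cite{Ka}. The passage from expansion to an $\ell_1$ inequality in Step 4 is due to \cite{BGIKS}.

\begin{proof}
If $k$ is bounded by a constant depending on $a$, take $V=\R^{p'}$ and all $k$-sets. We may therefore assume that $k$ is large.

\medskip
\noindent{\it Step 1: the complex.}
We use the following theorem of Kaufman and Oppenheim \cite{KO}, in the form given in \cite[\S 4 and Theorem 5.7]{HS}. Let $z>D\ge2$ be integers and let $q>(D-1)^2$ be prime. There is a simplicial complex with these properties.
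\begin{itemize}
\item Its vertices have $D+1$ types, and each maximal face has one vertex of each type.
\item The set $\cE$ of maximal faces is in bijection with $SL_{D+1}(\mathbb F_q[t]/(t^z))$. Each vertex lies in $d=q^{b}$ maximal faces, where $b$ depends only on $D$.
\item Give $\cE$ uniform weights. In the link of any face that misses at least two types, including the empty face, the random walk along edges has second eigenvalue at most $\zeta=1/(\sqrt q-D+1)$.
\end{itemize}

Here $D$ is an absolute constant, fixed in Step 2. Put $b'=zD(D+2)-b$, and fix $z=z(a)$ so large that $b'\ge2b/a$. The number of vertices is $N=(D+1)|\cE|/d$, which lies between $(D+1)q^{b'}/2$ and $(D+1)q^{b'}$. By Bertrand's postulate we can choose $q$ with $c_ak\le N\le k$, where $c_a>0$ depends only on $a$. Then $d\le n^{a/2}$, and $q\to\infty$ as $k\to\infty$.

Let $j_r$ be the vertex of type $r$ in a uniformly chosen maximal face, and put $\eta=D^{3/2}\zeta$. For a set $U$ of types and $r\notin U$ we claim that
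\begin{equation}\label{cov}
|{\rm Cov}\{F(j_r),G(j_U)\}|\le\eta\,\{{\rm Var}F(j_r)\,{\rm Var}\,G(j_U)\}^{1/2},
\end{equation}
and that the same holds conditionally on a vertex of any other type.

To see this, consider a link with $D'\le D+1$ types. Let $F$ and $G$ have mean zero and variance one on two of the types. Testing the eigenvalue bound on the function that equals $F$ and $\pm G$ on these types, and zero elsewhere, gives $|E(FG)|\le(D'-1)\zeta\le D\zeta$. Now reveal the vertices of $j_U$ one at a time. Each martingale increment of $E\{F(j_r)\mid j_U\}$ has variance at most $D^2\zeta^2{\rm Var}F(j_r)$, and there are at most $D$ increments. This proves (\ref{cov}).

Let $\cE_i$ be the set of maximal faces containing the vertex $i$. A \emph{random neighbour} of $i$ is a uniformly chosen other vertex of a uniformly chosen face in $\cE_i$. The transition matrix $W$ of this step is symmetric and preserves the space of functions that are constant on each type. By (\ref{cov}), its norm on the orthogonal complement of that space is at most $\eta$. Each type has $N/(D+1)$ vertices, so $W^u(i,j)\le(D+1)/N+\eta^u$. For large $q$ we have $\eta\le q^{-1/4}$ and $N\le q^{2b'}$. Thus
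\begin{equation}\label{mix}
W^u(i,j)\le(D+2)/N\quad\mbox{for }u=8b'.
\end{equation}

\medskip
\noindent{\it Step 2: sets of words have few collisions.}
Fix a vertex $i$ and a finite alphabet $\Sigma$. A \emph{word} at $i$ is an element of $\Sigma^{\cE_i}$. For a set $S$ of words, let $|S|_e$ be the number of distinct letters that they have at the face $e$. Put $\theta=1/\{8(D+1)\}$. Call $S$ \emph{dispersed} if
\begin{equation}\label{disp}
\frac1d\sum_{e\in\cE_i}|S'|_e\ge1+\theta(|S'|-1)
\end{equation}
for every nonempty $S'\subset S$.

Two words are \emph{$j$-equivalent} if they agree on $\cE_i\cap\cE_j$. Let $\Lambda(S)$ be $|S|$ minus the expected number of $j$-classes in $S$, where $j$ is a random neighbour of $i$. We show that, for a large absolute $D$ and all sufficiently small $\eta$,
\begin{equation}\label{loss}
\Lambda(S)\le|S|/4\quad\mbox{for every dispersed }S.
\end{equation}

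Choose $e\in\cE_i$ uniformly, and let $j_1,\dots,j_D$ be its other vertices, indexed by type. For $U\subset\{1,\dots,D\}$, let $\cP_U$ be the partition of $S$ generated by the $j_r$-equivalences with $r\in U$. Words in the same block agree at $e$, so
\begin{equation}\label{blocks}
E|\cP_U|\ge1+\theta(|S|-1).
\end{equation}
Call a set \emph{small} if it has at most $2/\theta$ elements.

\smallskip
\noindent{\it Case I: $S$ is small.}
Let $|S|\ge2$ and $\alpha=D^{-1/3}$. Say that $j$ crosses $B\subset S$ if some $j$-class meets both $B$ and $S\setminus B$. Suppose that a random neighbour crosses each nonempty proper $B$ with probability greater than $\alpha$. If $|U|\le\alpha D/2$, then $P(j_r\mbox{ crosses }B)$, averaged over $r\notin U$, is at least $\alpha/2$.

Adding $r$ to $U$ lowers $|\cP_U|$ by at least half the number of blocks crossed by $j_r$. By (\ref{cov}), the expected number of crossed blocks is at least
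\[
\sum_BP(B\in\cP_U)P(j_r\mbox{ crosses }B)-2^{2/\theta}\eta .
\]
Put $\Psi(U)=E|\cP_U|-1$. It follows that some $r\notin U$ satisfies
\[
\Psi(U\cup\{r\})\le(1-\alpha/4)\Psi(U)+2^{2/\theta}\eta .
\]
Starting from the empty set, we reach a set $U$ with
\[
\Psi(U)\le(|S|-1)\exp(-D^{1/3}/8)+D2^{2/\theta}\eta .
\]
This contradicts (\ref{blocks}) when $D$ is large and $\eta$ is small in terms of $D$.

Hence some nonempty proper $B$ is crossed with probability at most $\alpha$, and for this $B$,
\[
\Lambda(S)\le\Lambda(B)+\Lambda(S\setminus B)+\alpha\min\{|B|,|S\setminus B|\}.
\]
Induction gives $\Lambda(S)\le\alpha|S|\log_2|S|$. For large $D$ this is at most $|S|/16$.

\smallskip
\noindent{\it Case II: $S$ is arbitrary.}
Suppose that each word of $S$ is alone in its $j$-class with probability less than $3/4$. Let $\phi_j$ be a permutation of $S$ whose cycles are the $j$-classes. For a nonempty small $B\subset S$, let $\xi_j(B)$ be the fraction of words $g\in B$ with $\phi_j(g)\notin B$.

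If $\phi_j(g)\in B$, then either $g$ is alone in its class or it is $j$-equivalent to another word of $B$. The expected number of words of the second kind is at most $2\Lambda(B)\le|B|/8$, by Case I. Thus $E\xi_j(B)\ge1/8$. If $|U|\le D/16$, the average of $E\xi_{j_r}(B)$ over $r\notin U$ is therefore at least $1/16$.

Now let $\Psi(U)$ be the expected number of small blocks of $\cP_U$. We count these blocks by giving weight $1/|B|$ to each word in a small block $B$. When $r$ is added to $U$, the block containing $B$ has size at least $\{1+\xi_{j_r}(B)\}|B|$. Since $1/(1+\xi)\le1-\xi/2$ on $[0,1]$, the count drops by at least $\frac12\sum_B\xi_{j_r}(B)$, where the sum is over the small blocks of $\cP_U$.

Let $\omega_{gg'}=1/|B|$ if $g$ and $g'$ lie in the same small block $B$, and let $\omega_{gg'}=0$ otherwise. Then
\[
\sum_B\{1-\xi_{j_r}(B)\}=\sum_{g,g'}\omega_{gg'}1\{\phi_{j_r}(g)=g'\}.
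\]
By (\ref{cov}), replacing $j_r$ here by an independent copy changes the expectation by at most
\[
\eta\Big(\sum_{g,g'}E\omega_{gg'}^2\Big)^{1/2}\Big(\sum_{g,g'}P\{\phi_{j_r}(g)=g'\}\Big)^{1/2}\le\eta|S| .
\]
So some $r\notin U$ satisfies $\Psi(U\cup\{r\})\le(31/32)\Psi(U)+\eta|S|$. Iterating, we reach a set $U$ with
\[
\Psi(U)\le(e^{-D/512}+D\eta)|S|<\theta|S|/2 .
\]
At most $\theta|S|/2$ blocks are not small, so this contradicts (\ref{blocks}).

Therefore some word is alone with probability at least $3/4$. Deleting it lowers $\Lambda$ by at most $1/4$, and induction proves (\ref{loss}).

\medskip
\noindent{\it Step 3: the local codes.}
Take $|\Sigma|=\lfloor p'^{\,1/(2d)}\rfloor$ and $Q=|\Sigma|^d$. Since $d\le n^{a/2}$ and $\ln p'\ge n^a$, for large $n$ we have $|\Sigma|^\theta\ge6K$, $Q\ge p'^{\,1/4}$ and $kQ\le p'$.

Mark each word at each vertex independently with probability $Q^{-2\theta}$. Call a set $S'$ of $m$ words at a vertex \emph{bad} if $2\le m\le2K$ and (\ref{disp}) fails for $S'$. A given word belongs to at most $(m^dQ^\theta)^{m-1}$ bad sets of size $m$. Indeed, there are at most $m^{m-1}$ patterns of equal letters at each face, and fewer than $d\theta(m-1)$ new letters remain to be chosen. Given that a word is marked, the probability that it lies in a fully marked bad set is thus at most
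\[
\sum_{m\ge2}\{(2K)^dQ^{-\theta}\}^{m-1}\le\sum_{m\ge2}3^{-(m-1)}=\frac12 .
\]

Let $\mathcal C_i$ consist of the marked words at $i$ that lie in no fully marked bad set. Every subset of $\mathcal C_i$ of size at most $2K$ is dispersed. The sets $\mathcal C_i$ are independent, and each contains a given word with probability at least $Q^{-2\theta}/2\ge Q^{-3\theta}$.

Call an element of $\Sigma^{\cE}$ a \emph{codeword} if its restriction to $\cE_i$ lies in $\mathcal C_i$ for every $i$. As $|\Sigma|^{|\cE|}=Q^{8\theta N}$, the expected number of codewords is at least $Q^{5\theta N}$. Fix an outcome with at least this many.

\medskip
\noindent{\it Step 4: the subspace.}
Assign $k$ slots to the $N$ vertices so that each vertex has at least one. A slot of vertex $i$ receives one coordinate for each word of $\mathcal C_i$. This uses at most $kQ\le p'$ coordinates. For $v_i\in\R^{\mathcal C_i}$, let $\pi_jv_i$ be the function on $\Sigma^{\cE_i\cap\cE_j}$ obtained by summing $v_i$ over the words with a given restriction.

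Let $V$ be the space of vectors that vanish on the unused coordinates, have a common block $v_i$ on all slots of $i$, and satisfy $\pi_jv_i=\pi_iv_j$ for all neighbours $i,j$. A codeword picks one coordinate in each slot, and the indicator of this $k$-set lies in $V$. These $k$-sets form $\cF$. Then $\ln|\cF|\ge5\theta N\ln Q\ge ck\ln p'$.

Let $v\in V$ be $2K$-sparse. Order the support of $v_i$ by decreasing absolute value, and call a word \emph{late} if it is $j$-equivalent to an earlier one. Then
\[
\|\pi_jv_i\|_1\ge\|v_i\|_1-2\sum_{g\ {\rm late}}|v_i(g)| .
\]
By (\ref{loss}), the expected number of late words among the first $m$ is at most $m/4$ for every $m$. Summation by parts bounds the expectation of the last sum by $\|v_i\|_1/4$. Hence
\[
\|v_i\|_1\le2E\|\pi_jv_i\|_1=2E\|\pi_iv_j\|_1\le2\sum_jW(i,j)\|v_j\|_1 .
\]
Iterating $u$ times and using (\ref{mix}) gives $\|v\|_\infty\le2^u(D+2)\|v\|_1/N$. Since $u$ depends only on $a$ and $N\ge c_ak$, the lemma follows.
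\end{proof}

\subsection{Proof of Lemma \ref{count}}

\begin{proof}
Note that $M\ge2$, $M\ge K/(8m)$ and $Mm\le L$. If $K\ln p\le n$, the number of supports is at most $p^m\le e^{n/M}$, which suffices. Otherwise $\sqrt{h(m,K)}\ge m\sqrt n/K\ge\sqrt n/(8M)$.

Let $N$ be the number of supports, and choose one vector $b$ for each. Give the $p$ features independent random signs. A chosen vector agrees with these signs on its support with probability $2^{-m}$. So we can fix the signs and keep $N'\ge2^{-m}N$ vectors that agree with them.

In a sum of $M$ kept vectors there is no cancellation, and the support is the union of the $M$ supports. Consider two such sums with different unions. Their difference $v$ is $2L$-sparse and has $w_{j,K}|v_j|\ge\tau\sqrt n/(8M)$ for some $j$. By (\ref{w1}), the images of the two sums under $X$ are at least $\tau\sqrt n/(8M)$ apart. All the images lie within $MR\tau\sqrt n$ of $M\mu$. Comparing volumes in $\R^n$ shows that there are at most $(1+16M^2R)^n$ unions.

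Each union arises from at most $\binom{Mm}{m}^M\le(eM)^{mM}$ of the $N'^M$ ordered $M$-tuples. Therefore
\[
N\le(2eM)^m(17M^2R)^{n/M}.
\]
The lemma follows because $m\le n/(4M)$ and $(2eM)^{1/4}\le M$.
\end{proof}

\subsection{Proof of Lemma \ref{var}}

\begin{proof}
The event $\|\epsilon\|\le2\sigma\sqrt n$ has probability at least $1-e^{-n/2}$, and we work on it. By (\ref{w2}), $\beta$ is then a $(k,K)$-fit at scale $\sigma$. Hence $\hat\sigma\le2^{31}\sigma$.

Suppose that $\hat\sigma<\sigma$. Then some admissible $(m,K')$ has a fit $b$ at a scale $\tau\in[2^{-i}\sigma,2^{1-i}\sigma)$ with $i\ge32$. This vector lies in $\cB_{m,K'}(2^{-i}\sigma)$ and satisfies $\|Xb-\mu\|\le4\sigma\sqrt n$. Apply Lemma \ref{count} with $R=2^{i+2}$, and note that $(17M^3)^{1/M}\le12$ for $M\ge2$. The support $s$ of $b$ thus belongs to a nonrandom list of at most $12^n2^{(i+2)n/2}$ models. It also satisfies $\|y-H(s)y\|\le2^{2-i}\sigma\sqrt n$.

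For fixed $s$, the vector $Z=\{y-H(s)y\}/\sigma$ is normal with identity covariance on a subspace of dimension $r\ge7n/8$. Its density is at most $(2\pi)^{-r/2}$. For $0<x\le1$ it follows that
\[
P(\|Z\|\le x\sqrt n)\le e^{n/2}Ee^{-\|Z\|^2/(2x^2)}\le e^{n/2}x^{7n/8}.
\]
Take $x=2^{2-i}$, and sum over the list, over $i$ and over the at most $n^2/8$ admissible pairs. The total is at most
\[
\frac{n^2}8\sum_{i\ge32}2^{(8-3i/8)n}\le\frac{n^2}{4}\,16^{-n}\le e^{-n}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{coef}}

\begin{proof}
Write $f_m=f_{j,m}$. Taking $v=0$ for the lower bound, and using (\ref{w1}) and the triangle inequality for the upper bound, we have
\begin{equation}\label{range}
-\|z\|_{(K)}\le f_m(z)\le\|z\|_{(K)},\qquad 0\le m\le3L .
\end{equation}
Each $f_m$ is a finite-valued supremum of $1$-Lipschitz functions. Hence $T_j$ is $1$-Lipschitz, and it is odd by definition.

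Let $y=X\beta+\epsilon$. Substituting $v=\beta+u$ in the supremum, and noting that $|\nu(v)-\nu(u)|\le k\le L$, gives
\[
f_{m-k}(\epsilon)\le f_m(y)-w_j\beta_j\le f_{m+k}(\epsilon),\qquad L<m\le2L .
\]
By (\ref{range}),
\[
\sum_{m=L+1}^{2L}\{f_{m+k}(\epsilon)-f_m(\epsilon)\}=\sum_{i=1}^k\{f_{2L+i}(\epsilon)-f_{L+i}(\epsilon)\}\le2k\|\epsilon\|_{(K)} .
\]
The sum of $f_m(\epsilon)-f_{m-k}(\epsilon)$ has the same bound. Therefore
\[
\Big|\frac1L\sum_{m=L+1}^{2L}\{f_m(y)-f_m(\epsilon)\}-w_j\beta_j\Big|\le\frac{2k}{L}\|\epsilon\|_{(K)} .
\]
Apply this also to $(-\beta,-\epsilon)$ and take half the difference. As $L\ge K/6$, we obtain (\ref{key}).

Under (\ref{lm}), oddness gives $ET_j(\epsilon)=0$, so $ET_j(\epsilon)^2\le\sigma^2$. Also $E\|\epsilon\|_{(K)}^2\le n\sigma^2$. Minkowski's inequality completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{upper}}

\begin{proof}
Let $K_0$ be the range in (\ref{cond}). For an admissible $(m,K)$, let $J_{m,K}$ be the union of the supports of all $b\in\cB_{m,K}(\sigma)$ with $\|Xb-\mu\|\le2^{33}\sigma\sqrt n$. This set is not random. By Lemma \ref{count},
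\[
|J_{m,K}|\le\min\big\{p,\ m(17\cdot2^{33}M^3)^{n/M}\big\}\le\exp\{C_2\lambda(m,K)\}
\]
for an absolute constant $C_2$. Here we used $K/(8m)\le M\le K/m$, $K/m\ge8$ and $\ln m\le nm/K$. Also $\lambda(m,K)\ge\ln n$, because $p\ge n$ and
\[
(nm/K)\ln(K/m)\ge(n/K)\ln K\ge\ln n .
\]

Consider the following three events.
\begin{itemize}
\item[(I)] The event of Lemma \ref{var}.
\item[(II)] $\|\epsilon\|_{(K)}^2\le8\sigma^2K\ln p$ for all $8\le K\le n$.
\item[(III)] $T_{j,K}(\epsilon)^2\le2(C_2+3)\sigma^2\lambda(m,K)$ for all admissible $(m,K)$ and all $j\in J_{m,K}$.
\end{itemize}
Since $P(\chi_r^2>8K\ln p)\le p^{-2K}$ for $r\le K$, (II) fails with probability at most $\sum_{K\ge8}p^{-K}\le2n^{-8}$. Since $T_{j,K}$ is odd and $1$-Lipschitz, (III) fails with probability at most $(n^2/8)\cdot2n^{-3}$. For $n\ge8$ the three failure probabilities add up to less than $1/n$.

Assume that (I)--(III) hold, and put $C_1=\sqrt{2(C_2+3)}+34$. By (I), every model on the list of $(m,K)$ is contained in $J_{m,K}$. By (I) and (II), $\|\epsilon\|_{(K)}^2\le8\sigma^2\min\{n,K\ln p\}$. If $m\ge k$, then (\ref{key}) and (III) give
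\begin{equation}\label{err}
|T_{j,K}(y)-w_{j,K}\beta_j|\le C_1\sigma\sqrt{h(m,K)}\qquad\mbox{for all }j\in J_{m,K}.
\end{equation}
As $\hat\sigma\ge\sigma$, a retained model of size $m\ge k$ contains no feature with $\beta_j=0$. Such a model must equal $s_0$.

It remains to show that $s_0$ is retained. Take $C=(2^{32}C_1)^2$. By (\ref{w2}),
\[
w_{j,K_0}|\beta_j|\ge2^{32}C_1\sigma\sqrt{h(k,K_0)}\qquad\mbox{for all }j\in s_0 .
\]
By (I), $\beta$ is therefore a $(k,K_0)$-fit at scale $\hat\sigma$, so $s_0$ is listed. By (\ref{err}), each $j\in s_0$ satisfies
\[
|T_{j,K_0}(y)|\ge(2^{32}-1)C_1\sigma\sqrt{h(k,K_0)}>C_1\hat\sigma\sqrt{h(k,K_0)} .
\]
Thus $\hat s=s_0$.
\end{proof}

\subsection{Proof of Theorem \ref{lower}}

\begin{proof}
(i) Let $G$ be the larger of
\[
G_1=\lfloor n/200\rfloor\qquad\mbox{and}\qquad G_2=\min\big\{\lfloor p/k\rfloor,\ \lfloor e^{nk/(400K)}\rfloor\big\}.
\]
For large $n$ we have $G\ge3$, $kG\le p$ and $\ln G\ge c\min\{\ln p,\ nk/K+\ln n\}$. Put $p'=kG$, let $\cF$ consist of $G$ disjoint $k$-sets, and let $V$ be the span of their indicators. Every $v\in V$ satisfies $\|v\|^2\ge k\|v\|_\infty^2$.

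If $G=G_1$, then $V$ itself has dimension at most $n/200$. Otherwise $G=G_2\ge3$, which forces $2K/k\le n/200$. The $2K$-sparse vectors of $V$ then lie in at most $G^{2K/k}\le e^{n/200}$ subspaces of dimension at most $2K/k$. In both cases Lemma \ref{design} applies with $\kappa=k$.

(ii) Let $p'=\min\{p,\lfloor e^{n/(400K)}\rfloor\}$. For large $n$ we have $\ln p'\ge n^{a/2}$ and $2K\le n/200$. Take $V$ and $\cF$ from Lemma \ref{code}, applied with $a/2$. A $2K$-sparse $v\in V$ satisfies
\[
\|v\|^2\ge\frac{\|v\|_1^2}{2K}\ge\frac{c^2k^2}{2K}\|v\|_\infty^2 ,
\]
and it lies in one of at most $p'^{\,2K}\le e^{n/200}$ coordinate subspaces of dimension $2K$. By Lemma \ref{design}, margin $c^3k^2\ln p'/(32K)$ fails at level $p'^{\,-ck/4}$. Since $\ln p'\asymp\min\{\ln p,n/K\}$, this proves (ii).
\end{proof}

\subsection{Proof of Proposition \ref{prop}}

\begin{proof}
Assume $\sigma=1$. Choose a basis $u_1,\dots,u_k$ of $\R^k$ consisting of unit vectors with first coordinate at least $1/\sqrt2$. Let $x_1,\dots,x_k$ be the dual basis, placed in the first $k$ rows. Let $\mu$ be $\sqrt{k\ell/8}$ times the first coordinate vector, so that $\beta_j=u_j^T\mu\ne0$ for $j\le k$.

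Divide the next $k\ell$ rows into $k$ blocks of length $\ell$. As irrelevant features take all $2^\ell$ sign vectors on each block, repeated as needed to reach $p$ columns. A model omitting $j\le k$ is orthogonal to $u_j$. Hence $\Delta_K\ge k\ell/16$ for every $K$.

We have $\|H(s_0)y\|^2\le2\|\mu\|^2+2\|H(s_0)\epsilon\|^2=k\ell\{1/4+o_p(1)\}$. Let $s$ consist of the sign vector of $\epsilon$ on each block. Then, summing over the $k\ell$ rows of the blocks,
\[
\|H(s)y\|^2\ge\frac1{k\ell}\Big(\sum_i|\epsilon_i|\Big)^2=k\ell\{2/\pi+o_p(1)\}.
\]
Since $2/\pi>1/4$, the proposition follows.
\end{proof}

\end{document}
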